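# What prox-regularization gains in convex generalized fractional programming: sharp bounds on the number of subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine how many parametric subproblems a deterministic Dinkelbach-type method must solve, in the worst case, to minimize the largest of finitely many ratios to within $\varepsilon$. The numerators are convex, the denominators are affine, the feasible set is compact and convex, and the data satisfy fixed bounds. The number of ratios is arbitrary. Put $L=\ln(1/\varepsilon)$. With prox-regularized subproblems and $n$ variables, the answer is $\Theta(\min\{\sqrt{nL},\,L/\ln L\})$, and it is $(2+o(1))L/\ln L$ when $n$ is unrestricted. No other convex regularization does better. Without regularization, for methods that see the ratios only at the solutions of their subproblems, the answer for unrestricted $n$ is $(1+o(1))L/\ln\ln L$. The first two bounds are attained by a new inexact proximal point method, which needs neither uniqueness of the solution nor a growth condition.

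**Keywords** Fractional programming · Dinkelbach algorithms · Proximal point methods · Superlinear convergence · Lower complexity bounds

**AMS Classification** 90C32 · 90C60

## 1 Introduction

This paper deals with the generalized fractional program

$$(P)\qquad \lambda^*=\inf_{x\in X}\Big\{\lambda(x)=\max_{1\le i\le p}\frac{f_i(x)}{g_i(x)}\Big\},$$

where $X\subseteq\mathbb R^n$, the functions $f_i,g_i$ are continuous on $X$, and $g_i>0$ on $X$. Dinkelbach-type methods replace $(P)$ by a sequence of parametric problems

$$(P_{w,\lambda})\qquad \min_{x\in X}\Big\{F(x,w,\lambda)=\max_{1\le i\le p}\frac{f_i(x)-\lambda g_i(x)}{w_i}\Big\}$$

with positive weights $w_i$. Bisection on $\lambda$ reaches the accuracy $\varepsilon$ after $O(L)$ such problems, where $L=\ln(1/\varepsilon)$, and it is still the standard general procedure (see, e.g., [2]).

For one ratio, Dinkelbach's algorithm [8] converges superlinearly [19]. Wang et al. [22] recently proved that, in this case, the best worst-case error of a deterministic method after $k$ parametric problems is $\exp(-k\ln k+O(k))$. About $L/\ln L$ problems are thus necessary, even with one variable, a convex numerator and a linear denominator.

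For several ratios, Crouzeix et al. obtained linear convergence with fixed weights [6]. With the weights $w_i=g_i(x^k)$ they obtained superlinear convergence, provided that the iterates $x^k$ converge [7]. Higher orders hold under regularity assumptions [4]. Gugat [11] gave, for a class of such programs, an algorithm that always converges superlinearly. These superlinear results describe the asymptotic behavior on a fixed problem.

To cope with multiple solutions, Gugat [12] and Roubi [18] used the regularized problems

$$(P_{w,\lambda,\alpha,z})\qquad \min_{x\in X}\Big\{F(x,w,\lambda)+\frac1{2\alpha}\|x-z\|^2\Big\},$$

where $z$ is the current iterate. Strodiot et al. [21] made this approach implementable by means of a bundle method (see also [1]). They prove that the iterates converge when the parameters $\alpha_k$ are bounded. They obtain a superlinear rate when $\alpha_k\to\infty$, but must then assume both the convergence of the iterates and a quadratic growth condition. In these works the proximal term is a safeguard, which has to fade if the speed of the classical algorithm is to be recovered.

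In this paper, we show that the proximal term is in fact a source of speed, and we measure exactly what it gains. Let $\mathcal C_n$ be the class of programs $(P)$, with at most $n$ variables and any number of ratios, such that

- $X$ is a compact convex subset of the Euclidean unit ball, and $0\in X$;
- each $f_i$ is convex, and $g_i(x)=1+\langle a_i,x\rangle$ with $\|a_i\|\le1/2$;
- $0\le\lambda^*\le\lambda(0)\le1$.

Let $\mathcal C_\infty$ be the union of these classes. A *method* is a deterministic procedure that knows $X$, $p$ and the values $f_i(0)$. It submits subproblems one after the other, and receives for each some minimizer together with the values of all $f_i$ and $g_i$ at that point. Whichever minimizers are returned, it must output $x\in X$ with $\lambda(x)-\lambda^*\le\varepsilon$. Only the subproblems are counted.

We denote by $N_0(n,\varepsilon)$ the least number of problems $(P_{w,\lambda})$ with which a method succeeds on all of $\mathcal C_n$. We define $N_{\rm prox}(n,\varepsilon)$ in the same way with the problems $(P_{w,\lambda,\alpha,z})$, $0\le\alpha\le\infty$. Here $\alpha=0$ stands for an evaluation of the data at $z\in X$.

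**Theorem 1.1** *Let $L=\ln(1/\varepsilon)$. As $\varepsilon\to0$,*

*(a) $N_{\rm prox}(n,\varepsilon)=\Theta\big(\min\{\sqrt{nL},\ L/\ln L\}\big)$, uniformly in $n\ge1$;*

*(b) $N_{\rm prox}(\infty,\varepsilon)=(2+o(1))\,L/\ln L$;*

*(c) $N_0(\infty,\varepsilon)=(1+o(1))\,L/\ln\ln L$.*

So, in fixed dimension, $O(\sqrt L)$ regularized subproblems suffice for any number of ratios, far below the barrier $L/\ln L$ of [22] for unregularized ones. In unrestricted dimension, the gain is again an unbounded factor. The lower bounds in (a) and (b) remain true if the method knows the denominators and uses arbitrary convex regularizing terms. The lower bound in (c) allows any rule for the weights, but it uses the fact that the ratios are seen only at the returned points.

The upper bounds in (a) and (b) come from one algorithm. If the weights are $g_i(z)$ and the proximal point lies within a small distance $\eta$ of $z$, then the weights are correct up to a relative error $\eta$. We show that $\alpha$ can then be multiplied by a factor of order $1/\eta$. Otherwise, one more subproblem separates $z$ from the solution set with a margin, and this cannot happen often. Unlike in [12,18,21], the center $z$ moves only in the second case.

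Several tools are borrowed. The separation by an inexact proximal step appears in [20], and our first way of counting long steps is the one used for the ball-proximal method [10]. The second is that of the method of centers of gravity [15,17]. The lower bounds use resisting oracles in the sense of [16]. The factor $\ln\ln L$ comes from the logarithmic growth of the norm of the triangular projection [14].

In Sect. 2 we present the algorithm and its rates, for data more general than those of $\mathcal C_n$. Section 3 explains how its subproblems can be solved by a bundle method. Section 4 contains the lower bounds for regularized methods, and Sect. 5 treats unregularized methods. Some open questions are collected in Sect. 6.

## 2 An inexact proximal point method with short and long steps

In this section and the next, we make the following assumptions.

(A1) The set $X$ is closed and convex, the solution set $X^*$ is nonempty, a point $x^0\in X$ is given, and each $f_i-\lambda g_i$ is convex on $X$ for $\lambda\in[\lambda^*,\lambda(x^0)]$.

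(A2) $g_i(x)\le(1+\|x-y\|)\,g_i(y)$ for all $x,y\in X$ and all $i$.

If the $g_i$ are $G$-Lipschitz and bounded below by $\nu>0$, then (A2) holds after the change of variables $x\mapsto(G/\nu)x$. We also suppose that a positive number $\Delta\ge\lambda(x^0)-\lambda^*$ is known, as well as a distance bound $D$ specified below. For the class $\mathcal C_\infty$ one can take $x^0=0$, $\Delta=1$ and $D=2$.

For $z\in X$ we write $F_{z,\lambda}=F(\cdot,g(z),\lambda)$. The number $F_{z,\lambda}(x)$ has the sign of $\lambda(x)-\lambda$. By (A2), for $\mu\le\lambda$ and $x\in X$,

$$\frac{\lambda-\mu}{1+\|x-z\|}\le F_{z,\mu}(x)-F_{z,\lambda}(x)\le(\lambda-\mu)(1+\|x-z\|).\tag{1}$$

We fix $\theta=1/32$ and accept the following approximate solutions.

**Definition 2.1** Let $\eta>0$. A point $y\in X$ is an *$\eta$-solution for $(z,\lambda,\alpha)$* if it minimizes $\varphi+\|\cdot-z\|^2/(2\alpha)$ over $X$ for some convex function $\varphi\le F_{z,\lambda}$ on $X$ such that
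$$\alpha\,[F_{z,\lambda}(y)-\varphi(y)]\le\theta\max\{\eta,\|y-z\|\}^2 .$$

The exact solution qualifies, and so does any point that passes the test defining the strong $c$-approximations of [21] with $c\ge31/32$. The optimality condition for $y$ gives, for all $x\in X$,

$$\alpha F_{z,\lambda}(x)\ge\alpha F_{z,\lambda}(y)+\langle z-y,x-y\rangle-\theta\max\{\eta,\|y-z\|\}^2.\tag{2}$$

**Algorithm 2.1**

0. Choose $\eta_k\in(0,1]$ with $\eta_k/10\le\eta_{k+1}\le\eta_k$ for all $k$. Set $z^0=x^0$, $\lambda_0=\lambda(x^0)$, $\alpha_0=\theta\eta_0/\Delta$ and $k=0$.
1. Find an $\eta_k$-solution $y^k$ for $(z^k,\lambda_k,\alpha_k)$, and set $\lambda_{k+1}=\min\{\lambda_k,\lambda(y^k)\}$.
2. (*Short step*) If $\|y^k-z^k\|\le\eta_k$, set $z^{k+1}=z^k$ and $\alpha_{k+1}=\alpha_k/(34\eta_k)$.
3. (*Long step*) Otherwise, find an $\eta_k$-solution $\hat y^k$ for $(z^k,\lambda_{k+1},\alpha_k)$. Set $\alpha_{k+1}=\eta_{k+1}\alpha_k/(1+D)^2$, and choose a new center $z^{k+1}$.
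4. Increase $k$ by 1 and return to 1.

The new centers are chosen throughout by one of two rules.

(R1) Take $z^{k+1}=\hat y^k$. Here we require $D\ge{\rm dist}(x^0,X^*)$.

(R2) Take for $z^{k+1}$ the centroid of
$$Y_{k+1}=\{x\in X:\ \langle\hat y^j-z^j,x-z^j\rangle\ge0\ \text{ for all long steps } j\le k\}.$$
Here we require $D\ge{\rm diam}\,X$, and volumes are taken in the affine hull of $X$.

Observe that each $\lambda_k$ is the value of $(P)$ at a known feasible point. The analysis rests on the inequality

$$(J_k)\qquad \alpha_kF_{z^k,\lambda_k}(x)\ge-\theta\,(\eta_k+\|x-z^k\|)\quad\text{for all }x\in X.$$

**Lemma 2.1** *Assume that $(J_k)$ holds.*

*(i) If step $k$ is short, then $(J_{k+1})$ holds.*

*(ii) If step $k$ is long, then for every $x^*\in X^*$,*
$$\|\hat y^k-x^*\|^2\le\|z^k-x^*\|^2-\tfrac12\|y^k-z^k\|^2.\tag{3}$$

*Proof* We drop the index $k$ and put $F=F_{z,\lambda_k}$, $F^+=F_{z,\lambda_{k+1}}$, $s=\|y-z\|$, $r=\max\{\eta,s\}$ and $h=\max\{0,-\alpha F(y)\}$. By $(J_k)$ we have $h\le2\theta r$.

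If $h>0$, then $\lambda_{k+1}=\lambda(y)$ and $F^+(y)=0$. Hence, by (1), $\alpha(\lambda_k-\lambda_{k+1})\ge h/(1+s)$, and this is trivially true if $h=0$. Let $x\in X$ and $d=\|x-z\|$. Using (1) again, we get
$$\alpha F^+(x)\ge\alpha F(x)+\frac{h}{(1+s)(1+d)}\ge\alpha F(x)+h(1-s-d).$$
Since $\alpha F(y)\ge-h$, it follows from (2) that

$$\alpha F^+(x)\ge\langle z-y,x-y\rangle-2\theta r(s+d)-\theta r^2.\tag{4}$$

(i) Here $r=\eta$ and $\langle z-y,x-y\rangle=s^2+\langle z-y,x-z\rangle\ge-\eta d$. So (4) gives $\alpha F^+(x)\ge-\frac{17}{16}\eta d-3\theta\eta^2$. Dividing by $34\eta$ and using $3\eta/34\le\eta_{k+1}$, we obtain $(J_{k+1})$.

(ii) Here $r=s$. Put $t=\|\hat y-y\|$, so that $\max\{\eta,\|\hat y-z\|\}\le s+t$. Since $F^+(x^*)\le0$, inequality (2) for $\hat y$ gives
$$0\ge\alpha F^+(\hat y)+\langle z-\hat y,x^*-\hat y\rangle-\theta(s+t)^2.$$
We bound $\alpha F^+(\hat y)$ from below by (4) and find
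$$\langle z-y,\hat y-y\rangle+\langle z-\hat y,x^*-\hat y\rangle\le\theta(6s^2+4st+t^2)\le\tfrac14(s^2+t^2).$$
Twice the left-hand side equals $s^2+t^2+\|\hat y-x^*\|^2-\|z-x^*\|^2$. This proves (3). □

We shall use Grünbaum's inequality [9]: a closed half-space that contains the centroid of a convex body contains at least a fraction $1/e$ of its volume.

**Proposition 2.1** *Let $m_k$ be the number of long steps among the first $k$ steps. Then*

$$\lambda_k-\lambda^*\le\frac{\theta(1+D)^2}{\alpha_k}\le\Delta\Big(\frac{1+D}{\eta_k}\Big)^{2m_k+2}\prod_{j<k}(34\eta_j).\tag{5}$$

*Moreover, $m_k\le2D^2/\eta_k^2$ under (R1), and $m_k\le1+3n\ln\big((2+2D)/\eta_k\big)$ under (R2).*

*Proof* Let $x^*$ be a solution nearest to $x^0$. We prove $(J_k)$ by induction. Since $F_{z,\lambda^*}\ge0$ on $X$, inequality (1) shows that $(J_k)$ holds, whatever the center, as soon as

$$\alpha_k(\lambda_k-\lambda^*)\le\theta\eta_k.\tag{6}$$

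This is the case for $k=0$. Assume $(J_0),\dots,(J_k)$. Then $\|z^k-x^*\|\le D$, by (3) under (R1) and trivially under (R2). By (1), $F_{z^k,\lambda_k}(x^*)\le-(\lambda_k-\lambda^*)/(1+D)$. So $(J_k)$ at $x^*$ gives the first inequality in (5). If step $k$ is long, this inequality implies (6) for $k+1$. If it is short, Lemma 2.1(i) applies.

We must also check that the centroids in (R2) exist. At a long step $j$, (3) implies $\hat y^j\ne z^j$ and
$$2\langle\hat y^j-z^j,x^*-z^j\rangle\ge\|\hat y^j-z^j\|^2+\tfrac12\eta_j^2\ge\eta_j\|\hat y^j-z^j\|.$$
The retained half-space therefore contains the ball of radius $\eta_j/2$ around $x^*$. Consequently $Y_k$ contains $x^*+\tau(X-x^*)$ with $\tau=\eta_k/(2+2D)$, and it has positive volume. The induction is complete.

A short step $j<k$ multiplies $1/\alpha$ by $34\eta_j$. A long one multiplies it by $(1+D)^2/\eta_{j+1}\le34\eta_j(1+D)^2/\eta_k^2$. This gives the second inequality in (5).

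Under (R1), summing (3) yields $m_k\eta_k^2/2\le D^2$. Under (R2), every cut after the first passes through the current centroid. Hence $\tau^n\le(1-1/e)^{m_k-1}$, and the bound on $m_k$ follows. □

The first rule gives a rate that depends neither on $n$ nor on $p$.

**Theorem 2.1** *Assume (A1) and (A2), and use (R1) with $\eta_k=\ln(k+8)/\sqrt{k+8}$. There is a constant $C$, depending only on $D$, such that for $k\ge2$ the first $k$ steps solve at most $k+Ck/\ln^2k$ subproblems and*
$$\lambda_k-\lambda^*\le\Delta\Big(\frac{C\ln k}{\sqrt k}\Big)^k.$$
*Moreover, $\{z^k\}$ and $\{y^k\}$ converge to the same solution of $(P)$.*

*Proof* By Proposition 2.1, $m_k=O(k/\ln^2k)$. So the factor with exponent $2m_k+2$ in (5) is $\exp(O(k/\ln k))$. The product in (5) is at most $(34\ln(k+8))^k/\sqrt{k!}$. This proves the estimates, and also that $\alpha_k\to\infty$.

By (3), the distance from $z^k$ to any solution is nonincreasing, and the lengths of the long steps are square summable. Since $\eta_k\to0$, we have $\|y^k-z^k\|\to0$. Inequality (2) at a solution shows that $\alpha_kF_{z^k,\lambda_k}(y^k)$ is bounded above. By (1) we get $\lambda(y^k)\le\lambda_k+O(1/\alpha_k)$, and thus $\lambda(y^k)\to\lambda^*$.

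The bounded sequence $\{z^k\}$ therefore has a limit point in $X^*$. Its distance to that point is nonincreasing, so it converges. □

Thus the convergence of the iterates and an R-superlinear rate hold together, and no growth condition is needed. The second rule is much faster when $n$ is fixed.

**Theorem 2.2** *Assume (A1) and (A2) with $X$ compact, and use (R2) with $\eta_k=\exp(-k/(24n))$. There is an absolute constant $C_0$ such that*
$$\lambda_k-\lambda^*\le\Delta\exp\Big(-\frac{k^2}{200\,n}\Big)\qquad\text{for all }k\ge C_0\,n\ln(2+2D).$$

*Proof* Put $B=\ln(2+2D)$ and $u=B+k/(24n)$. By Proposition 2.1, the logarithm of the last member of (5) is at most
$$\ln\Delta+(4+6nu)u+k\ln34-\frac{k(k-1)}{48n}=\ln\Delta-\frac{k^2}{96n}+O(Bk+nB^2).$$
For $k\ge C_0nB$ with $C_0$ large, the last term is less than $k^2/(200n)$. □

## 3 Building $\eta$-solutions

An $\eta$-solution can be computed by the null steps of a bundle method, as in [5,21]. Write $F=F_{z,\lambda}$, and assume that at each $y\in X$ a subgradient $s(y)$ of $F$ with $\|s(y)\|\le M$ is available.

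Start from $\varphi_1=F(z)+\langle s(z),\cdot-z\rangle$, and let $y_j$ minimize $\varphi_j+\|\cdot-z\|^2/(2\alpha)$ over $X$. For $\varphi_{j+1}$ take any convex function that lies, on $X$, below $F$ and above the two affine functions

$$F(y_j)+\langle s(y_j),\cdot-y_j\rangle\qquad\text{and}\qquad\varphi_j(y_j)+\alpha^{-1}\langle z-y_j,\cdot-y_j\rangle.\tag{7}$$

Their maximum is one such choice. The following estimate is of a classical kind [13].

**Proposition 3.1** *An $\eta$-solution is found among the first $2+730(\alpha M/\eta)^2$ points $y_j$.*

*Proof* Let $e_j=F(y_j)-\varphi_j(y_j)$. Let $d_j$ be the optimal value of the exact subproblem minus that of the $j$th approximate one. With $A=8\alpha M^2$ we have $0\le d_j\le e_j$ and $e_1\le2M\|y_1-z\|\le A$.

The first function in (7) gives $e_{j+1}\le2M\|y_{j+1}-y_j\|$. The second gives $d_j-d_{j+1}\ge\|y_{j+1}-y_j\|^2/(2\alpha)$. Hence
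$$d_j-d_{j+1}\ge e_{j+1}^2/A\ge d_{j+1}^2/A.$$
So $1/d_{j+1}-1/d_j\ge1/(2A)$ as long as $d_{j+1}>0$, and thus $d_j\le2A/j$. Summing the displayed inequality from $J$ to $2J-1$, we find some $j\le2J$ with $e_j\le\sqrt2A/J$. This is at most $\theta\eta^2/\alpha$ for $J=\lceil363(\alpha M/\eta)^2\rceil$. □

Suppose that one bound $M$ is valid for all subproblems, and stop the method of Theorem 2.1 as soon as $\theta(1+D)^2/\alpha_k\le\varepsilon$. It solves $O(L)$ subproblems, each with $\alpha=O(1/\varepsilon)$ and $\eta^{-2}=O(L)$. For fixed $M$, $D$ and $\Delta$, it therefore uses $O(\varepsilon^{-2}L^2)$ subgradients in all. Up to the factor $L^2$, this is the dimension-free lower bound for nonsmooth convex minimization [16].

## 4 Lower bounds for regularized methods

In this section $X$ is the Euclidean unit ball or the cube $[-1,1]^n$. We take $p=n$ and $g_i(x)=1+x_i/2$, so that $1/2\le g_i\le3/2$ on $X$. All this is known to the method.

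A *query* is a triple $(w,\lambda,\Omega)$, where $w>0$, $\lambda\in\mathbb R$, and $\Omega:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, convex and finite somewhere on $X$. A *reply* is a minimizer of $F(\cdot,w,\lambda)+\Omega$ over $X$, together with the germs of all the $f_i$ at that point. This covers proximal terms in any metric, trust regions, and evaluations of values and subgradients at a chosen point.

**Theorem 4.1** *There is an absolute constant $C$ with the following property. For every deterministic rule generating $k$ queries, there are polyhedral convex functions $f_i$, with $0\le f_i\le g_i$ on $X$, and valid replies $y^1,\dots,y^k$ such that $\min_j\lambda(y^j)-\lambda^*$ is at least*

*(i) $\exp\big(-Ck\,(k/n+\ln 2n)\big)$, if $X$ is the ball;*

*(ii) $(C\sqrt k)^{-k}$, if $X$ is the ball and $n\ge Ck^3$;*

*(iii) $C^{-k}$, if $X$ is the cube and $n\ge Ck^3$.*

By (iii), upper and lower bounds on the denominators alone do not allow a superlinear rate that is uniform in $n$ and $p$. In that generality, bisection is optimal up to a constant factor.

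We construct the $f_i$ while the queries are being made. Fix $\kappa=10^{-3}$ and parameters $r\in(0,1]$ and $\Lambda\ge1$, and put $R=\kappa r$. A *state* consists of polyhedral convex functions $f_i$, a nonempty set $I$ of indices, numbers $\mu$ and $\delta>0$, and a finite polyhedral convex function $\Pi\ge0$. We put
$$Z=\{x\in X:\Pi(x)=0\},\qquad u_i=(\mu+\delta)g_i+\delta\Pi,$$
and we require the following.

(S1) There are numbers $\beta_i\le\mu$ such that $f_i=\beta_ig_i$ on $\{x\in X:\Pi(x)\le R\}$ for all $i$.

(S2) $f_i(y)>u_i(y)$ for all $i\in I$ and all earlier replies $y$.

Initially $f_i=0$, $I=\{1,\dots,n\}$, $\mu=0$, $\delta=1$ and $\Pi=0$. Removing indices from $I$ preserves both conditions. If $Z\neq\emptyset$, then $\lambda^*\le\mu$ by (S1), and by (S2) every reply has an error greater than $\delta$.

**Lemma 4.1** *Let $c\in Z$. Suppose that for each $i\in I$ and $\sigma=\pm1$ a vector $v$ is given such that*

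$$c+4v\in Z,\qquad\sigma v_i\ge r,\qquad\|v\|_\infty\le\Lambda r,\qquad|v_m|\le R\ \text{ for }m\notin I.\tag{8}$$

*Then any query admits a reply and a new state, with the same set $I$, for which all replies are valid and*
$$\delta'=\frac{\kappa^2r}{80\Lambda}\,\delta,\qquad Z'=\{x\in Z:\pi(x)\le0\}.$$
*Here $\pi$ is affine, and $\pi(b)\le0$ at a point $b=c+tv$, where $0\le t\le4$ and $v$ is one of the given vectors. Moreover, $f_i\le f_i'\le\max\{f_i,u_i\}$ and $u_i'\le u_i$ on $X$.*

*Proof* 1. *Trial problems.* Let $(w,\lambda,\Omega)$ be the query, and put $d=\delta/8$ and $s=\kappa d/\Lambda$. Set $\rho_1=\mu$ if $\lambda\ge\mu+2d$, and $\rho_1=\mu+3d$ otherwise. Set $\rho_2=\rho_1+d$. The numbers $\rho_1-\lambda$ and $\rho_2-\lambda$ have a common sign $\sigma$ and modulus at least $d$.

Let $M(x)=\max_{m\in I}\sigma g_m(x)/w_m$. Choose an index $i$ attaining $M(c)$, and let $v$ be the vector given for $(i,\sigma)$. For $t=0,\dots,4$ put
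$$b_t=c+tv\in Z,\qquad N_t(x)=\max\{\|x-b_t\|_\infty,\Pi(x)\},\qquad U_t=\{x\in X:N_t(x)<R\}.$$
The sets $U_t$ are disjoint. For $\rho\in\{\rho_1,\rho_2\}$, the *trial problem* $(\rho,t)$ is the queried problem with $f_m$ replaced by $\max\{f_m,\rho g_m+sN_t\}$ for all $m\in I$.

2. *Some trial problem $(\rho,t)$ has a minimizer outside $U_t$.* Suppose that this is false. By (S1), on $U=\bigcup_tU_t$ the objective of problem $(\rho,t)$ is $\max\{H,\Phi_{\rho,t}\}+\Omega$, where
$$H=\max_{m\notin I}\frac{(\beta_m-\lambda)g_m}{w_m},\qquad\Phi_{\rho,t}=\max_{m\in I}\frac{(\rho-\lambda)g_m+sN_t}{w_m},$$
and an empty maximum is $-\infty$. On $U$ we have $N_t\le5\Lambda r$, hence $0\le sN_t\le10Rd\,g_m$. Therefore

$$\Phi_{\rho,t}(x)=(\rho-\lambda+\xi)\,|M(x)|\quad\text{for some }\xi\in[0,10Rd],\qquad x\in U.\tag{9}$$

To compare these quantities, put ${\rm Log}\,a=\sigma\ln(\sigma a)$ if $\sigma a>0$, and ${\rm Log}\,a=-\sigma\cdot\infty$ otherwise. This function is nondecreasing. Let $\ell_t={\rm Log}\,M(b_t)$. By convexity and the choice of $i$,
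$$M(b_{t+1})-M(b_t)\ge M(b_1)-M(b_0)\ge\frac r{2w_i}\ge\frac r3|M(c)|.$$
Since $|M|\le3|M(c)|$ on $X$, we obtain

$$\ell_{t+1}-\ell_t\ge r/9>100R.\tag{10}$$

On $X$ we have $|\ln g_m(x)-\ln g_m(x')|\le|x_m-x'_m|$. So, by (8) and (9), the following hold for $x\in U_t$ and all $t'$:

- ${\rm Log}\,H(x)$ is within $5R$ of ${\rm Log}\,H(c)$, and equals it if the latter is infinite;
- ${\rm Log}\,M(x)$ is within $R$ of $\ell_t$;
- ${\rm Log}\,\Phi_{\rho,t'}(x)$ is within $21R$ of ${\rm Log}(\rho-\lambda)+\ell_t$.

Assume first that ${\rm Log}\,H(c)\ge{\rm Log}(\rho_1-\lambda)+\ell_2$. By (10), the problems $(\rho_1,0)$ and $(\rho_1,1)$ then have the same objective $H+\Omega$ on $U_0\cup U_1$, a set that contains their minimizers. A minimizer of the second, which lies in $U_1$, thus also minimizes the first. This is a contradiction.

In the opposite case, (10) gives $\Phi_{\rho,t}>H$ on $U_3\cup U_4$ for both values of $\rho$ and all $t$. Choose $\{t,t'\}=\{3,4\}$ such that $\ln|M(b_t)|>\ln|M(b_{t'})|+100R$. Let $x\in U_t$ minimize problem $(\rho_2,t)$, and let $x'\in U_{t'}$ minimize problem $(\rho_1,t')$. When we add the two optimality inequalities, $\Omega$ cancels. We get $\Psi(x)\le\Psi(x')$, where $\Psi=\Phi_{\rho_2,t}-\Phi_{\rho_1,t'}$.

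But by (9), $\Psi/(d|M|)$ lies in $[1-10R,1+10R]$ on $U$. Hence
$$\ln\Psi(x)-\ln\Psi(x')>100R-2R-40R>0,$$
again a contradiction.

3. *The reply.* We now have a trial problem $(\rho,t)$ and a minimizer $y$ with $N_t(y)\ge R$. Put $b=b_t$ and $N=N_t$. The optimality condition at $y$ involves a convex combination of subgradients of the active terms of the maximum. The subgradients of $N$ occurring in it add up to a nonnegative multiple of a single $\zeta\in\partial N(y)$. So $y$ remains a minimizer when $N$ is replaced by
$$\pi=N(y)+\langle\zeta,\cdot-y\rangle\le N.$$
In particular $\pi(b)\le N(b)=0$. We reply $y$ and define
$$\delta'=sR/10,\qquad\mu'=\rho+2\delta',\qquad\Pi'=\max\{\Pi,10\pi\},$$
$$f'_m=\max\{f_m,\ \rho g_m+s\pi,\ \mu'g_m\}\quad(m\in I).$$
The other $f_m$ are unchanged. Then $\delta'$ and $Z'$ are as stated.

4. *Verification.* At points of $X$ where $\Pi'\le R$, we have $s\pi\le\delta'\le2\delta'g_m$. So $f'_m=\mu'g_m$ there for $m\in I$, and (S1) holds.

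On $X$ we have $\pi\le2+\Pi\le4g_m+\Pi$. Hence each of the functions $\rho g_m+s\pi$, $\mu'g_m$ and $u'_m$ is at most $(\rho+5s)g_m+s\Pi\le u_m$. By (S2), the germs at the earlier replies are unchanged, and (S2) persists at those points. They remain minimizers, because the $f_m$ have only increased.

At $y$ we have $\pi(y)=N(y)\ge\max\{R,\Pi(y)\}$. Therefore
$$u'_m(y)-\rho g_m(y)=3\delta'g_m(y)+10\delta'\pi(y)\le(0.45+R)\,s\pi(y)<s\pi(y).$$
This proves (S2) at $y$. It also shows that the piece $\mu'g_m$ is inactive at $y$, so that $y$ is a valid reply for the functions $f'_m$. □

*Proof of Theorem 4.1* Initially $u_i=g_i$, so Lemma 4.1 keeps $0\le f_i\le g_i$ on $X$. It also keeps $Z$ nonempty. We only have to apply it $k$ times.

(i) Put
$$Q=\frac{8n(n+1)}\kappa,\qquad\omega=\frac{2\cdot6^{-k/n}}{Q\sqrt n},\qquad r=\frac\omega{8n(n+1)},\qquad\Lambda=\frac1r,$$
so that $Q$ is an integer and $R=\omega/Q$. We maintain a convex body $Y\subseteq Z$, starting from $[-n^{-1/2},n^{-1/2}]^n$.

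Before each query we repeat the following operation as long as possible. If the width of $Y$ in a coordinate $i\in I$ is less than $\omega$, we remove $i$ from $I$. We then cut $Y$ into $Q$ slabs of equal width in this coordinate, and keep one of largest volume. Afterwards $Y$ has width at least $\omega$ in the coordinates of $I$, and at most $R$ in the others.

Let $c$ be the centroid of $Y$. The distance from the centroid of a convex body to a supporting hyperplane is at least $1/(n+1)$ times the corresponding width [3]. So for $i\in I$ and $\sigma=\pm1$ there is $q\in Y$ with $\sigma(q_i-c_i)\ge\omega/(n+1)$. The vector $v=(q-c)/(8n)$ satisfies (8).

We apply the lemma and replace $Y$ by $Y\cap\{\pi\le0\}$. The point $b$ equals $c+\tau(q-c)$ with $0\le\tau\le1/(2n)$. It is the centroid of $\tau q+(1-\tau)Y$, a subset of $Y$ with at least half its volume. By Grünbaum's inequality, the cut retains at least a fraction $1/(2e)>1/6$ of $Y$.

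Hence, at all times, ${\rm vol}\,Y\ge(2/\sqrt n)^n6^{-k}Q^{-n}=\omega^n$. The set $I$ never becomes empty, since this would imply ${\rm vol}\,Y\le R^n<\omega^n$. After $k$ queries $\delta=(\kappa^2r^2/80)^k$, and $\ln(1/r)=O(k/n+\ln2n)$.

(ii), (iii) Take $\Lambda=2$, with $r=1/(16\sqrt k)$ for the ball and $r=1/16$ for the cube. Let $c$ be the last point $b$ produced by the lemma, and initially $c=0$. Let $E$ be the common kernel of the linear parts of the functions $\pi$ produced so far. We shall take $v\in E$, so that $X\cap(c+E)\subseteq Z$ by induction.

Denote the coordinate vectors by $e_i$. We remove $i$ from $I$ once one of its vectors has been used to form $b$, or when ${\rm dist}(e_i,E)>\kappa/(2k)$. Since $\sum_i{\rm dist}(e_i,E)^2={\rm codim}\,E\le k$, at most $k+4k^3/\kappa^2$ indices are removed. So $I$ stays nonempty.

For $i\in I$, let $v$ be the orthogonal projection of $2\sigma re_i$ on $E$. Then $\|v-2\sigma re_i\|\le R/k$. The point $c+4v$ is within $4R$ of a vector having at most $k$ nonzero coordinates, each of modulus at most $8r$. It therefore belongs to $X$, and (8) holds. After $k$ queries $\delta=(\kappa^2r/160)^k$. □

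*Proof of Theorem 1.1(a) and (b)* Theorem 2.1 gives $N_{\rm prox}(\infty,\varepsilon)\le(2+o(1))L/\ln L$. In Theorem 2.2, a step costs at most two subproblems and one evaluation. So $N_{\rm prox}(n,\varepsilon)=O(\sqrt{nL})$ for $n\le L$. For $n>L$ the minimum in (a) is $L/\ln L$. This proves the upper bounds.

Conversely, a method using $N$ subproblems generates $k=N+2$ queries, if we add evaluations at $0$ and at its output. Theorem 4.1(i), in dimension $\min\{n,k\}$, gives $L\le Ck\,(k/n+1+\ln2k)$. Hence $k=\Omega(\min\{\sqrt{nL},L/\ln L\})$. On $\mathcal C_\infty$, Theorem 4.1(ii) gives $L\le k\ln(C\sqrt k)$, that is, $k\ge(2-o(1))L/\ln L$. □

## 5 Methods without regularization

We now allow only the problems $(P_{w,\lambda})$, with the information described in Sect. 1. The two theorems of this section together prove Theorem 1.1(c).

**Theorem 5.1** *Let $k\ge1$ and $h=\lceil\log_2(k+2)\rceil$. For every method using $k$ problems $(P_{w,\lambda})$, there are a program in $\mathcal C_\infty$ and valid replies for which the output has an error of at least $\frac12(16h+16)^{-k}$. The program has $2k+1$ linear ratios on a simplex in dimension $O(k)$.*

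*Proof* Index the coordinates by the dyadic subintervals of $\{1,\dots,2^h\}$. Let $v^j$ be the indicator vector of the $h+1$ intervals containing $j$, divided by $\sqrt{h+1}$. For $1\le j\le k$, the set $\{j+1,\dots,2^h\}$ is a disjoint union of at most $h$ dyadic intervals. Let $b^j$ be their indicator vector, divided by $2\sqrt{h+1}$. With $v^0=0$ and $\eta=1/(2h+2)$, we have $\|v^t\|\le1$, $\|b^j\|\le1/2$ and
$$\langle b^j,v^t\rangle=\eta\ \text{ if }t>j,\qquad\langle b^j,v^t\rangle=0\ \text{ if }t\le j.$$
Let $X$ be the simplex with vertices $v^0,\dots,v^{k+2}$. We specify the affine functions $f_i$ by their values at the vertices.

Initially all $2k+1$ indices are *free*, $f_i(v^0)=1$, and $[\mu_0,\rho_0]=[0,1]$. Let $(w,\lambda)$ be the $j$th query, and put $\delta=\rho_{j-1}-\mu_{j-1}$. Choose $\rho_j\in\{\rho_{j-1},\rho_{j-1}-\delta/2\}$ with $|\rho_j-\lambda|\ge\delta/4$. Let $\sigma$ be the sign of $\rho_j-\lambda$, and set $\mu_j=\rho_j-\eta\delta/8$. The intervals $[\mu_j,\rho_j]$ are nested.

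For every free index, set $g_i(v^j)=1$ and $f_i(v^j)=\rho_j$. Then take two distinct free indices, one of largest and one of smallest weight, and *fix* them by
$$g_i=1+\sigma\langle b^j,\cdot\rangle,\qquad f_i(v^t)=\mu_j\,g_i(v^t)\quad(t>j).$$
This agrees with the values already assigned. For these two indices and $t>j$,
$$(f_i-\lambda g_i)(v^t)=\rho_j-\lambda+\eta|\rho_j-\lambda|-\frac{\eta\delta}8(1+\sigma\eta)\ge(f_i-\lambda g_i)(v^j).$$
For an index fixed earlier, the values at $v^t$ and $v^j$ are equal.

Let $F'$ be the maximum of $(f_i-\lambda g_i)/w_i$ over the fixed indices. Moving barycentric weight from the vertices $v^t$, $t>j$, to $v^j$ does not increase $F'$. So $F'$ attains its minimum over $X$ at a point $y$ of the face ${\rm conv}\{v^0,\dots,v^j\}$.

On this face, the functions $f_i-\lambda g_i$ that were free before the query all coincide. Their weighted maximum is attained at an extreme weight. Hence $F(\cdot,w,\lambda)=F'$ on the face, while $F(\cdot,w,\lambda)\ge F'$ on $X$. Thus $y$ is a valid reply whatever is decided later, and all the values at $y$ are already determined.

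After $k$ queries one free index remains, and we give it the denominator $1$. The output $x$ has barycentric weight at most $1/2$ at one of the vertices $v^{k+1},v^{k+2}$. We give the last numerator the value $\mu_k$ at that vertex and $\rho_k$ at the other. Then $\lambda^*\le\mu_k$ and $\lambda(x)\ge(\mu_k+\rho_k)/2$. Since $\rho_k-\mu_k=(\eta/8)^k$, the result follows. □

The triangular pattern used in this proof is the only obstacle, as the next proof shows.

**Theorem 5.2** *There is a method that reaches the accuracy $\varepsilon$ on $\mathcal C_\infty$ with $(1+o(1))L/\ln\ln L$ problems $(P_{w,\lambda})$, all with $w=(1,\dots,1)$.*

*Proof* 1. *Slopes.* Let $F(\lambda)$ be the optimal value and $x_\lambda$ the returned minimizer. Then $F(\lambda^*)=0$, and for $\lambda>\lambda'$ the slope
$$S(\lambda,\lambda')=\frac{F(\lambda')-F(\lambda)}{\lambda-\lambda'}$$
lies in $[1/2,3/2]$. By the minimax theorem, there is a probability vector $y$ such that $\sum_iy_i(f_i-\lambda g_i)\ge F(\lambda)$ on $X$. Put $a_\lambda=\sum_iy_ia_i$. Evaluating this inequality at $x_{\lambda'}$, and then exchanging the roles of $\lambda$ and $\lambda'$, we get the classical bounds (cf. [4])

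$$1+\langle a_\lambda,x_{\lambda'}\rangle\le S(\lambda,\lambda')\le1+\langle a_{\lambda'},x_\lambda\rangle.\tag{11}$$

2. *The method.* Let $q>0$ be small. We say that $\lambda$ has *level* $j$ if $q^j/2\le-F(\lambda)\le9q^j/2$. This holds if $\lambda-\lambda^*\in[q^j,3q^j]$, and it implies $\lambda-\lambda^*\in[q^j/3,9q^j]$. We construct numbers $\lambda_j$ of level $j$, starting from $\lambda_0=2$.

For $j\ge1$, compute the secant estimate $\mu=\lambda_j+F(\lambda_j)/S(\lambda_{j-1},\lambda_j)$. Test with one subproblem whether $\mu+2q^{j+1}$ has level $j+1$. If so, take it as $\lambda_{j+1}$. If not, we say that $j$ is a *failure*. At a failure, and for $j=0$, use $O(\ln(1/q))$ bisection steps to find $\mu$ with $|\mu-\lambda^*|\le q^{j+1}$, and set $\lambda_{j+1}=\mu+2q^{j+1}$.

Put $\delta_j=\lambda_j-\lambda^*$ and $\phi_j=S(\lambda_j,\lambda^*)$. For $i<j$ and $q\le1/54$,

$$|S(\lambda_i,\lambda_j)-\phi_i|=\frac{\delta_j}{\delta_i-\delta_j}|\phi_i-\phi_j|\le54q^{j-i}|\phi_i-\phi_j|.\tag{12}$$

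In particular $|S(\lambda_{j-1},\lambda_j)-\phi_j|\le2|\phi_{j-1}-\phi_j|$. So the secant estimate satisfies $|\mu-\lambda^*|\le36q^j|\phi_{j-1}-\phi_j|$, and a failure implies $|\phi_{j-1}-\phi_j|>q/36$. With $\tau=q/72$, the segment between $\phi_{j-1}$ and $\phi_j$ then contains an interval $[\gamma,\gamma+\tau]\subseteq[1/2,3/2]$ with $\gamma\in\tau\mathbb Z$. There are at most $1/\tau$ such intervals.

3. *Counting the failures.* Fix one of these intervals, and suppose that it is covered by $T$ failures. Call an index *high* if $\phi_j\ge\gamma+\tau$, and *low* if $\phi_j\le\gamma$. There is an increasing sequence of $T+1$ indices of alternating types. Starting with a high index and keeping every third term, we obtain
$$i_1<j_1<\dots<i_m<j_m,\qquad m\ge T/6-1,$$
where the $i_t$ are high, the $j_r$ are low, and consecutive terms differ by at least 3.

For small $q$ we have $54q^3\le\tau/4$. Consider the vectors $A_r=(a_{\lambda_{j_r}},\,1-\gamma-\tau/2)$ and $B_t=(x_{\lambda_{i_t}},1)$. By (11) and (12),
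$$\langle A_r,B_t\rangle\ge\tau/4\ \text{ if }r\ge t,\qquad\langle A_r,B_t\rangle\le-\tau/4\ \text{ if }r<t.$$
Also $\|A_r\|\le1/\sqrt2$ and $\|B_t\|\le\sqrt2$.

The matrix with entries $1/(r-t+\frac12)$ has spectral norm at most $\pi$. This is Hilbert's inequality: the entries are Fourier coefficients of a function of constant modulus $\pi$. Applying it coordinate by coordinate, and then the Cauchy–Schwarz inequality, we get for $m\ge1$
$$\pi m\ge\sum_{r,t}\frac{\langle A_r,B_t\rangle}{r-t+\frac12}\ge\frac\tau4\sum_{t\le r}\frac1{r-t+1}\ge\frac\tau4\,m(\ln m-1).$$
Hence $\ln m\le1+905/q$. Summing over the intervals, the total number of failures is at most $\exp(1000/q)$ when $q$ is small.

4. *Conclusion.* Take $q=2000/\ln L$, and stop at the first $J$ with $9q^J\le\varepsilon$. Since $F(\lambda_J)<0$, we have $\lambda(x_{\lambda_J})<\lambda_J\le\lambda^*+\varepsilon$. Here $J=(1+o(1))L/\ln\ln L$, and all the bisections together use $O(\sqrt L\,\ln\ln L)$ subproblems. □

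## 6 Conclusions and perspectives

We have shown that prox-regularization changes the worst-case number of subproblems needed for convex generalized fractional programs. For the normalized classes of Sect. 1, Algorithm 2.1 with the appropriate rule has the optimal order in every dimension, and the optimal leading constant when the dimension is unrestricted. Its main departure from earlier proximal Dinkelbach methods is that the center stays fixed while the steps are short.

These results concern the number of subproblems. The constants have not been optimized, the centroids in (R2) are expensive in high dimension, and no numerical tests are reported. Rule (R1) needs nothing beyond the subproblems and is the natural candidate for such tests. It would be useful to adjust its constants during the run, so that bounds on the data need not be known.

Two questions on the lower bounds remain open. We have considered only deterministic methods. Moreover, Theorem 5.1 hides the denominators from the method. We do not know whether a method that knows them explicitly can, through the weights alone, match the dimension-free effect of a proximal term.
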